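# Acceleration under Tilted Convexity: Optimal Rates and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tilted convexity is the property that a geodesically convex function on the sphere or the hyperbolic space retains in geodesic coordinates. It consists of a downhill inequality, with constant $\gamma_n$, and an uphill inequality, with constant $\gamma_p$. The best known algorithm uses only the first. We show that the second gives acceleration on its own, and that its constant enters the *exponent* of the rate.

Consider an $L$-smooth objective on a convex set of diameter $D$, and let $Q=LD^2/\varepsilon$. For $\gamma_p>1/2$ we find an $\varepsilon$-minimizer with $\widetilde O(\min\{Q^{1/(2\gamma_p)},\sqrt Q/\gamma_n\})$ gradient queries. For $\gamma_p>2/3$ and every $\gamma_n$, we prove that this is optimal up to log factors, even among randomized algorithms. For $\gamma_p<1/2$ and small $\gamma_n$, we prove that $\Omega(Q)$ queries are necessary. Hence $1/2$ is the exact threshold for acceleration from the uphill inequality.

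## 1 Introduction

Accelerated gradient descent [Nes83] improves the rate of smooth convex minimization from $1/T$ to $1/T^2$. Part of this phenomenon survives without convexity. To accelerate on hyperbolic and spherical spaces, Martínez-Rubio [Mar22] pulled the objective back through a geodesic map and arrived at a constrained Euclidean problem of the following kind.

**Definition 1 (Tilted convexity [Mar22]).** Let $\gamma_n,\gamma_p\in(0,1]$. A differentiable function $f$ is tilted-convex on a convex set $X$ if, for all $x,y\in X$,

$$f(y)\ge f(x)+\tfrac1{\gamma_n}\langle\nabla f(x),y-x\rangle\quad\text{whenever }\langle\nabla f(x),y-x\rangle\le0,\tag{↓}$$

$$f(y)\ge f(x)+\gamma_p\langle\nabla f(x),y-x\rangle\quad\text{whenever }\langle\nabla f(x),y-x\rangle\ge0.\tag{↑}$$

We write $\gamma_n=0$ when only (↑) is assumed.

The downhill inequality (↓) bounds the optimal value from below, which is what analyses of acceleration normally need. The uphill inequality (↑) concerns only points that are no better than $x$. In [Mar22] it supports a line search, and [Mar25] later obtained a better rate without it. Yet the two constants can be very different. If $\varphi$ is concave and positive and $p\geq1$, then $-\varphi^p$ satisfies (↑) with $\gamma_p=1/p$, whereas $\gamma_n$ can deteriorate with $\max\varphi/\min\varphi$. We therefore ask:

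> *What does the uphill inequality contribute to the complexity of minimization?*

Our answer has three parts.

- *Acceleration from the uphill inequality.* For $\gamma_p>1/2$, one algorithm has error $O(LD^2/\max\{T^{2\gamma_p},\gamma_n^2T^2\})$ after $T$ iterations, over any compact convex set. The rate $T^{-2\gamma_p}$ holds even for $\gamma_n=0$, and extends to hyperbolic and spherical spaces up to log factors.
- *Optimality.* For $\gamma_p>2/3$ this bound is optimal up to log factors, jointly in $\gamma_n$ and the accuracy. Thus every exponent between $4/3$ and $2$ is the optimal exponent for one of these classes.
- *A sharp threshold.* For $\gamma_p<1/2$, the uphill inequality allows no rate better than $1/T$.

For $1/2<\gamma_p<2/3$ and small $\gamma_n$, our upper and lower bounds do not match. We also leave open the endpoint $\gamma_p=1/2$.

**Structure of the paper.** Section 2 presents the algorithm and Section 3 the lower bounds. Appendix A proves the results of Section 2. Appendices B and C contain the two hard instances.

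**Notation.** The set $X\subset\mathbb R^n$ is compact and convex, has diameter at most $D$, and has Euclidean projection $\Pi_X$. The gradient of $f$ is $L$-Lipschitz on $X$, and $x^*$ minimizes $f$ over $X$. We put $p=1/\gamma_p$ and $Q=LD^2/\varepsilon$.

A query returns the value and gradient of $f$ at a point of $X$. We denote by $\mathcal N(\gamma_n,\gamma_p,Q)$ the least number of queries with which a randomized algorithm, knowing $X$ and the parameters, finds an $\varepsilon$-minimizer with probability $2/3$ on every instance in every dimension. Tildes in asymptotic notation hide powers of $\log Q$ and constants depending on $\gamma_p$. They never hide a dependence on $\gamma_n$ or $n$.

**Comparison with Related Work.** The best previous bound is $\widetilde O(\sqrt Q/\gamma_n)$ [Mar25]. It holds for all quasar-convex functions, for which (↓) is required only at $y=x^*$. Pedramfar et al. [PKQA26] develop the structure theory and the online learning of tilted-convex functions with $\gamma_n=\gamma_p$, and use [Mar25] for offline minimization. Our upper bound improves on [Mar25] when $\gamma_n\ll Q^{-(1-\gamma_p)/(2\gamma_p)}$. For example, at $\gamma_p=3/4$ and $\gamma_n=Q^{-1/2}$ it lowers the complexity from $\widetilde O(Q)$ to $\widetilde\Theta(Q^{2/3})$.

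Hinder, Sidford and Sohoni [HSS20] prove a lower bound of $\Omega(\sqrt Q/\gamma_n)$ for deterministic algorithms on quasar-convex functions. That class is larger, so their bound does not apply here. Tilted-convex functions are also quasiconvex. Normalized gradient descent therefore needs $O(Q)$ queries in the unconstrained case, where the assumptions hold on $\mathbb R^n$ and $\nabla f(x^*)=0$ [Nes84, HLS15].

| Result | Range | Queries |
|---|---|---|
| [Mar22] | $\gamma_n>0$ | $\widetilde O(\sqrt{Q/(\gamma_n^2\gamma_p)})$ |
| [Mar25] | $\gamma_n>0$ | $\widetilde O(\sqrt Q/\gamma_n)$ |
| [Nes84, HLS15] | unconstrained | $O(Q)$ |
| **Theorem 4** | $\gamma_p>1/2$ | $\widetilde O(\min\{Q^{1/(2\gamma_p)},\sqrt Q/\gamma_n\})$ |
| **Theorem 6** | $\gamma_p>2/3$ | $\widetilde\Omega(\min\{Q^{1/(2\gamma_p)},\sqrt Q/\gamma_n\})$ |
| **Theorem 7** | $\gamma_p<1/2$, small $\gamma_n$ | $\Omega(Q)$ |

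Several of our tools are known. Coupling two sequences by a line search appears in [NGGD21, HSS20, Mar22]. Acceleration with normalized gradients is analyzed for convex functions by Richtárik and Mahran [RM26], who build on Nemirovski's subspace method. Our lower bounds follow the pattern of smoothing a max-type function [NY83, GN15] and rotating it at random [WS16, CDHS20]. The new ingredients are Lemma 3, the hard instances, and a criterion for smoothing to preserve tilted convexity (Lemma 10).

## 2 Algorithm

We first integrate (↑) along a segment. This gives Jensen's inequality with the weight $\theta$ replaced by $\theta^p$, a condition between convexity ($p=1$) and quasiconvexity ($p=\infty$).

**Lemma 2.** If (↑) holds and $f(w)<f(x)$, then for all $\theta\in[0,1]$,
$$f(x+\theta(w-x))\le f(x)-\theta^p(f(x)-f(w)).$$

For $x\in X$, define
$$x^+=\Pi_X\Big(x-\frac{\nabla f(x)}{2L}\Big),\qquad \rho(x)=\|x-x^+\|,\qquad g(x)=2L(x-x^+)+\nabla f(x^+)-\nabla f(x).$$

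The next lemma takes the place of the usual affine lower bound on $f(x^*)$. It says that if the gap is large and the step is short, then $x^*$ lies far behind the hyperplane with normal $g(x)$. The idea is to apply Lemma 2 from a point slightly *uphill* of $x^+$.

**Lemma 3.** Assume (↑), and let $x\in X$ satisfy $\Delta:=f(x^+)-f(x^*)>0$. Write $\rho=\rho(x)$ and $g=g(x)$. Then $g\neq0$, the margin $m=\langle g/\|g\|,x-x^*\rangle$ satisfies $L\rho^2\le\|g\|m\le3L\rho m$, and
$$\Delta\le bL\rho^2(3m/\rho)^s\tag{1}$$
holds with $(b,s)=(3/2,p)$. If $\gamma_n>0$, then (1) also holds with $(b,s)=(1/\gamma_n,1)$.

The right-hand side of (1) is proportional to $\rho^{2-s}$. For a given margin, it forces a long step exactly when $s<2$. This is the origin of the threshold $\gamma_p=1/2$.

> **Algorithm 1.** Input: $y_0=z_0\in X$, constants $L$, $D$ and $\gamma_p>1/2$, and a horizon $T\ge2$. Set $\rho_0=DT^{-2/(2-p)}$.
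>
> For $k=1,\dots,T$:
> 1. By bisection, find $x_k\in[y_{k-1},z_{k-1}]$ such that $\langle g(x_k),w-x_k\rangle\ge-L\rho_0^2/2$ for both $w=y_{k-1}$ and $w=z_{k-1}$.
> 2. Set $y_k=x_k^+$. If $\rho(x_k)\le\rho_0$, return $y_k$.
> 3. Set $z_k=\Pi_X\big(z_{k-1}-\frac{D}{\sqrt T}\frac{g(x_k)}{\|g(x_k)\|}\big)$.
>
> Return $y_T$.

**Theorem 4 (Acceleration).** Let $\gamma_p>1/2$ and $\gamma_n\in[0,1]$. Algorithm 1 uses $O(T\log T/(2\gamma_p-1))$ gradients and projections, and its output $y$ satisfies
$$f(y)-f(x^*)=O\Big(\frac{LD^2}{\max\{T^{2\gamma_p},\ \gamma_n^2T^2\}}\Big),$$
with absolute constants. In particular, $\mathcal N=\widetilde O(\min\{Q^{1/(2\gamma_p)},\sqrt Q/\gamma_n\})$.

The algorithm needs neither function values nor the value of $\gamma_n$.

On a manifold, a geodesic map on a ball of fixed radius would change $\gamma_p$, and with it the exponent. Running the ball boosting scheme of [Mar22] with logarithmically small balls avoids this loss.

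**Corollary 5.** Let $\mathcal B$ be a closed ball of radius $R$ in the hyperbolic space, or in the unit sphere with $R<\pi/2$. Let $F$ be $C^2$, with $\|\nabla^2F\|\le L$ on $\mathcal B$ and a stationary point in $\mathcal B$. Suppose that (↑) holds on $\mathcal B$ with $\gamma_p>1/2$ and with $\operatorname{Exp}_x^{-1}(y)$ in place of $y-x$. Then, for $\varepsilon\le L/2$, an $\varepsilon$-minimizer can be found with $\widetilde O((L/\varepsilon)^{1/(2\gamma_p)})$ gradient queries. The hidden constant also depends on $R$.

## 3 Lower bounds

The hard functions below are smooth and tilted-convex on all of $\mathbb R^n$, and $X$ is a ball containing a global minimizer. The hardness therefore does not come from the constraint.

**Theorem 6 (Optimality).** Fix $\gamma_p\in(2/3,1]$. There is $c>0$ such that, for all $\gamma_n\in[0,1]$ and $Q\ge1/c$,
$$\mathcal N(\gamma_n,\gamma_p,Q)\ge\frac{c}{\log^3Q}\min\Big\{Q^{1/(2\gamma_p)},\frac{\sqrt Q}{\gamma_n}\Big\}.$$

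**Theorem 7 (No acceleration below the threshold).** Fix $\gamma_p<1/2$. There is $c>0$ such that $\mathcal N(\gamma_n,\gamma_p,Q)\ge cQ$ whenever $Q\ge1/c$ and $\gamma_n\le Q^{-1/(1-2\gamma_p)}$.

In the unconstrained case, normalized gradient descent matches Theorem 7.

The class grows when either constant decreases. Applying Theorem 6 with an uphill constant slightly above $2/3$ thus gives the following.

**Corollary 8.** Fix $\theta<1/4$. If $\gamma_p\le2/3$ and $\gamma_n\ge Q^{-\theta}$, then $\mathcal N=\widetilde\Theta(\sqrt Q/\gamma_n)$, with constants depending only on $\theta$. Moreover, $\mathcal N(0,\gamma_p,Q)\ge Q^{3/4-o(1)}$ for all $\gamma_p\le2/3$.

The upper bound here is that of [Mar25]. In the stated range, it is therefore optimal for the equal-parameter class of [PKQA26].

### 3.1 Proof sketch of Theorem 6

We describe the superlevel sets of $-f$, and think of the level $t$ as time. Take $\beta\approx\gamma_p$. A first attempt requires $x_j\ge(t-j)^\beta$ for every $j\le t$, up to $t=N$. Gaining a unit of value then means discovering a new coordinate. The optimum has norm about $N^{\beta+1/2}$, so a smooth version of this function would give $Q\approx N^{2\beta}$.

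The difficulty is the smoothing. Faces that appeared recently move much faster than old ones, and the Moreau envelope need not preserve even the convexity of level sets. Lemma 10 shows that it nearly preserves tilted convexity under one additional condition. Wherever a face of speed $v$ is active, all active faces must keep their speed for a time of order $v^{-2}$.

We enforce this condition by cutting off the corners between old and recent faces. Each coordinate must exceed the value of an optimal partition of the past into intervals. Optimality makes the final speeds of these intervals increase, which gives (↑) with nearly the sharp constant. It also makes the last interval long, which gives the smoothing condition. This second property needs the value of an interval to be superlinear in its length, and that happens exactly when $\beta>2/3$.

## 4 Conclusion

The two constants of tilted convexity act differently: $\gamma_n$ multiplies the accelerated rate, while $\gamma_p$ sets the exponent available when $\gamma_n$ is small. For $\gamma_p>2/3$, the better of these two guarantees is the complexity of the problem, up to log factors.

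The range $1/2<\gamma_p<2/3$ remains open. There, for $\gamma_n=0$, we place the complexity between $Q^{3/4-o(1)}$ and $\widetilde O(Q^{1/(2\gamma_p)})$. We do not know whether its exponent is continuous at the threshold.

## A Acceleration. Proofs of the results in Section 2

**Proof of Lemma 2.** Let $\varphi(\theta)=f(x)-f(x+\theta(w-x))$. Applying (↑) from $x+\theta(w-x)$ towards $x$ gives $\theta\varphi'(\theta)\le p\varphi(\theta)$ whenever $\varphi'(\theta)\ge0$. Hence $\varphi(\theta)/\theta^p$ is nonincreasing on any interval on which $\varphi>0$. Since $\varphi(1)>0$, moving backwards from $1$ gives $\varphi(\theta)\ge\theta^p\varphi(1)>0$ on all of $(0,1]$. ∎

**Proof of Lemma 3.** Smoothness gives $\|g\|\le3L\rho$ and $\langle g,x-x^+\rangle\ge L\rho^2$. Together with the optimality condition of the projection, this yields
$$\langle\nabla f(x^+),w-x^+\rangle\ge\langle g,w-x^+\rangle\ge\langle g,w-x\rangle+L\rho^2\qquad\text{for all }w\in X.\tag{2}$$

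Let $B=\langle\nabla f(x^+),x^+-x^*\rangle$. It is positive, since otherwise (↑) would give $\Delta\le0$. By (2) with $w=x^*$, we have $g\ne0$ and
$$L\rho^2+B\le\|g\|m\le3L\rho m.$$
If $\gamma_n>0$, then (↓) gives $\Delta\le B/\gamma_n$, which is the second case of (1).

For the first case, (2) with $w=x$ shows that some $\bar x\in[x^+,x]$ satisfies $\langle\nabla f(x^+),\bar x-x^+\rangle=L\rho^2$. Put
$$\theta=\frac{L\rho^2}{L\rho^2+B}\ge\frac{\rho}{3m},\qquad w=\bar x+\theta(x^*-\bar x).$$
Then $\langle\nabla f(x^+),w-x^+\rangle=0$. By (↑), both $f(\bar x)$ and $f(w)$ are at least $f(x^+)$. Therefore
$$\theta^p\Delta\le\theta^p(f(\bar x)-f(x^*))\overset{①}{\le}f(\bar x)-f(w)\le f(\bar x)-f(x^+)\overset{②}{\le}\tfrac32L\rho^2,$$
where ① is Lemma 2 and ② is smoothness. ∎

**Proof of Theorem 4.** *Line search.* Write $y=y_{k-1}$ and $z=z_{k-1}$, and let $\chi(\theta)=\langle g(y+\theta(z-y)),z-y\rangle$. If $\chi(0)\ge0$, take $x_k=y$. If $\chi(1)\le0$, take $x_k=z$. Otherwise $\chi$ changes sign. The map $g$ is $8L$-Lipschitz, so $\chi$ is $8LD^2$-Lipschitz. Bisection thus reaches $|\chi|\le L\rho_0^2/2$ in $O(\log(D/\rho_0))$ steps, and such a point satisfies Step 1.

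*Early return.* Fix either pair $(b,s)$ from Lemma 3, so that $b\ge1$ and $1\le s\le p<2$. If the algorithm returns in Step 2, then (1) bounds the gap by $9bLD^2(\rho_0/D)^{2-s}\le9bLD^2/T^2$.

*Full run.* Otherwise, let $\Delta_k=f(y_k)-f(x^*)$, and let $\rho_k,g_k,m_k$ refer to $x_k$. By (2) and Step 1, $\langle\nabla f(y_k),y_{k-1}-y_k\rangle\ge L\rho_k^2/2$. So (↑) gives
$$\Delta_{k-1}-\Delta_k\ge L\rho_k^2/4.\tag{3}$$

We may assume $\Delta_T>0$, so Lemma 3 applies at every step. Together with Step 1, it gives $\langle g_k,z_{k-1}-x^*\rangle\ge\|g_k\|m_k/2$. Telescoping $\|z_k-x^*\|^2$, we obtain
$$\frac12\sum_{k=1}^Tm_k\le\sum_{k=1}^T\Big\langle\frac{g_k}{\|g_k\|},z_{k-1}-x^*\Big\rangle\le D\sqrt T.$$
Hence at least $T/2$ indices satisfy $\rho_k\le3m_k\le H:=12D/\sqrt T$.

Put $d_k=\Delta_k/(bLH^2)$ and $\nu=s/(2-s)\ge1$. At each of these indices, (1) gives $d_k\le(\rho_k/H)^{2-s}\le1$. Then (3) gives $d_{k-1}\ge d_k(1+d_k^\nu/(4b))$, and so
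$$d_k^{-\nu}-d_{k-1}^{-\nu}\ge\frac1{4b+d_k^\nu}\ge\frac1{5b}.$$
At the other indices this difference is nonnegative. Thus $d_T\le(10b/T)^{1/\nu}$. Since $1+1/\nu=2/s$, we conclude that $\Delta_T\le1440\,b^2LD^2T^{-2/s}$. ∎

**Proof of Corollary 5.** Let $\varrho=c/\log(L/\varepsilon)$, where $c$ is small in terms of $R$ and $\gamma_p$. Let $h$ be the gnomonic or Beltrami–Klein map centered at the current point $x_0$. It sends $\mathcal B\cap\bar B(x_0,\varrho)$ to a compact convex set. On this set $F\circ h^{-1}$ has an $O(L)$-Lipschitz gradient, because $\|\nabla F\|\le2RL$.

The map $h$ sends geodesics to lines and distorts lengths by a factor $1+O(\varrho^2)$ [Mar22, Lemma 2]. So $\mathrm dh(\operatorname{Exp}_x^{-1}y)$ is a $(1+O(\varrho^2))$-multiple of $h(y)-h(x)$. It follows that $F\circ h^{-1}$ satisfies (↑) with constant $\gamma_p-O(\varrho^2)>1/2$. This change of exponent costs only a constant factor in Theorem 4.

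The proof of Lemma 2 applies along geodesics. With $\theta=\varrho/(2R)$, minimizing over the small ball therefore multiplies the gap by at most $1-\theta^p$. We solve each such problem to accuracy $\theta^p\varepsilon/2$ and recenter. After $O(\theta^{-p}\log(L/\varepsilon))$ rounds, the gap is at most $\varepsilon$. ∎

## B Optimality. Proof of Theorem 6

We construct $M=-f$ on $\mathbb R^N$, for a large even $N$. When $\gamma_n>0$, tilted convexity of $-M$ is equivalent to
$$\langle\nabla M(x),x'-x\rangle\ge\min\{\gamma_nd,\ pd\}\quad\text{for all }x,x',\qquad\text{where }d=M(x')-M(x).\tag{4}$$

### B.1 From chains to lower bounds

Given $a>0$, let $Z_k=\{x:|x_j|<a\text{ for all }j>k\}$. We call $M$ a *chain* if, for every $0\le k\le N-3$, its restriction to $Z_k$ depends only on $x_1,\dots,x_{k+3}$. The following argument is standard [WS16, CDHS20].

**Lemma 9.** Let $M$ be a chain that satisfies (4), has an $L_0$-Lipschitz gradient, and has a maximizer of norm at most $R$. If $M\le\max M-\Delta$ on $Z_{N/2}$, then $\mathcal N(\gamma_n,\gamma_p,Q)\ge N/6$ for all $Q>4L_0R^2/\Delta$.

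**Proof.** Let $U\in\mathbb R^{n\times N}$ have uniformly random orthonormal columns. Take $f(x)=-M(U^\top x)$, and let $X$ be the ball of radius $R$ about the origin. Fix the random seed of an algorithm that makes $T\le N/6$ queries, and count its output as query $T+1$.

Simulate the algorithm, answering query $i$ as if all columns after the first $3i$ were zero. Then query $i$ depends only on the first $3(i-1)$ columns. With probability tending to $1$ as $n\to\infty$, its inner products with all later columns are smaller than $a$ in absolute value, for every $i$. On this event the chain property shows that the simulated answers are the true ones. The output is then mapped into $Z_{3T}\subseteq Z_{N/2}$, so its gap is at least $\Delta>\varepsilon$. ∎

### B.2 Smoothing

For $\gamma\in(0,1]$, $p_1\in[1,2]$ and $\tau>0$, define
$$\Psi_\tau(\xi)=\begin{cases}\xi\max\{\gamma/2,\ (1+\xi/\tau)^{-1/2}\}&\text{if }\xi\ge0,\\ \xi\min\{p_1,\ 1+|\xi|/\tau\}&\text{if }\xi\le0.\end{cases}$$
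This function is nondecreasing in $\tau$.

**Lemma 10.** Let $S:\mathbb R^N\to\mathbb R$ and $\bar\tau:\mathbb R^N\to(0,\infty)$ be continuous. Suppose that for each $x$ there is a vector $G(x)$ with
$$\|G(x)\|^2\le\Lambda\bar\tau(x),\qquad\langle G(x),x'-x\rangle\ge\Psi_{\bar\tau(x)}(S(x')-S(x))\quad\text{for all }x'.\tag{5}$$
Let $\lambda>0$ satisfy $\zeta:=\lambda\Lambda\le1/5$, and define $M(x)=\max_y\{S(y)-\|x-y\|^2/(2\lambda)\}$.

Then $\nabla M$ is $1/\lambda$-Lipschitz, and $M$ satisfies (4) with $\gamma/4$ and $p_1+2\zeta$ in place of $\gamma_n$ and $p$. The maximum is attained at $y=x+\lambda\nabla M(x)$, and $\nabla M(x)$ is a convex combination of limits of $G(y')$ as $y'\to y$.

**Proof.** If $I\ge\Psi_\tau(\xi)$, then $\xi\le I+I^2/\tau$. For $\xi\ge0$, this follows from $I\ge\xi/(1+\xi/\tau)$ and $I^2\ge\xi^2/(1+\xi/\tau)$. For $\xi<0$, either $I\ge\xi$, or $I^2\ge\xi^2$ and $I\ge\xi-\xi^2/\tau$. Thus (5) gives
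$$S(x')\le S(x)+\langle G(x),x'-x\rangle+\Lambda\|x'-x\|^2.$$

So $S-\Lambda\|\cdot\|^2$ is concave, and $G=\nabla S$ wherever $S$ is differentiable. Every supergradient of $S$ is then a convex combination of limits of $G$ [Roc70, Theorem 25.6]. By continuity of $S$ and $\bar\tau$, every supergradient satisfies (5).

Since $2\lambda\Lambda\le1/2$, the standard properties of Moreau envelopes of weakly convex functions apply. The maximizer $y$ is unique, the vector $g=\nabla M(x)=(y-x)/\lambda$ is a supergradient of $S$ at $y$, and $\nabla M$ is $1/\lambda$-Lipschitz.

It remains to prove (4). Let $y',g'$ correspond to $x'$. Write $\xi=S(y')-S(y)$, $\tau=\bar\tau(y)$, $\Psi_\tau(\xi)=b\xi$ and $z=\|g'\|-\|g\|$. Then
$$\langle g,x'-x\rangle\ge b\xi-\lambda\|g\|z,\qquad d=\xi-\lambda\|g\|z-\lambda z^2/2.$$
For any $\alpha>0$, minimizing over $z$ and using $\lambda\|g\|^2\le\zeta\tau$ gives
$$\langle g,x'-x\rangle-\alpha d\ge(b-\alpha)\xi-\zeta\tau\frac{(1-\alpha)^2}{2\alpha}.$$
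It suffices to find $\alpha\in[\gamma/4,p_1+2\zeta]$ that makes the right-hand side nonnegative.

- If $\xi\ge0$, then $\gamma/2\le b\le1$ and $\xi\ge\tau(1-b)/b^2$. Take $\alpha=b(1+b)/2$. The first term is at least $\tau(1-b)^2/(2b)$, and the subtracted term is at most $\frac94\zeta\tau(1-b)^2/b$.
- If $\xi<0$, then $1\le b\le p_1$ and $|\xi|\ge\tau(b-1)$. Take $\alpha=b+2\zeta(b-1)$. The first term is at least $2\zeta\tau(b-1)^2$, and the subtracted term is at most $\zeta\tau(b-1)^2$. ∎

### B.3 The hard function

Fix $\gamma_p\in(2/3,1)$ and $\gamma\in(0,1]$. From now on, $c$ and $C$ denote positive constants that depend only on $\gamma_p$, and $N$ is large in terms of $\gamma_p$. Set
$$\delta=\frac1{\log N},\quad\kappa=\frac\delta3,\quad\frac1\beta=p-\Big(3+\frac2{1-\gamma_p}\Big)\delta,\quad q=\frac\beta{2-2\beta},\quad r=q-\frac12,\quad p_1=\frac{1+\delta}\beta+\frac\delta{1-\beta}.$$
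Then $q=\beta(1+r)$, $1+c\le q\le C$, $p_1\le p-\delta$ and $N^\beta\le CN^{\gamma_p}$.

**Walls.** Let $\sigma(u)=(1+u)^\beta-1$. We will use
$$\sigma(u)/\beta\ge u(1+u)^{-1/2}\quad(u\ge0),\qquad\sigma(u)/\beta\ge u(1+|u|)\quad(-1\le u\le0).\tag{6}$$
The first inequality follows from concavity. For the second, the Taylor coefficients of $-\sigma(u)/\beta$ in powers of $|u|$ are nonnegative. The first equals $1$, and the others sum to $1/\beta-1\le1$.

Define the *wall* $\omega(u)=\sigma(u)$ for $u\ge0$, and $\omega(u)=-\delta\sigma(-u)$ for $u<0$. It is increasing and $1$-Lipschitz. Writing $\omega'$ for its right derivative, we have
$$\omega(u)-\omega(u-h)\le\frac{1+\delta}\beta\,\omega'(u)h\qquad\text{for }h\ge0,\tag{7}$$
$$\omega(u+\xi)-\omega(u)\ge\frac{\omega'(u)\tau}\beta\,\sigma(\xi/\tau)\qquad\text{for }\tau=1+|u|,\ \xi\ge-\tau.\tag{8}$$

For $u\le0$, (7) follows from convexity on $(-\infty,0]$. For $u>0$, the inequality $1-\theta^\beta\le1-\theta$ on $[0,1]$ bounds the increment over the positive axis by $(1+u)^{\beta-1}h$. If $h>u$, the remaining increment is at most $\delta\sigma(h)\le\delta(1+u)^{\beta-1}h$. To get (8), note that $\omega'(u+\xi)-\omega'(u)(1+\xi/\tau)^{\beta-1}$ is nonnegative for $\xi\ge0$ and nonpositive for $\xi\le0$, and integrate.

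**Prices.** For $x\in\mathbb R^N$, define the *price*
$$\pi_x(s)=1+\min_{1\le j\le N}\{x_j+(j-s)_+\}.$$
It is nonincreasing and $1$-Lipschitz in $s$. Call $(x,t)$ *admissible* if $t\le N$ and $x_j\ge\omega(t-j)$ for all $j$. In that case, for all $s$,
$$\pi_x(s)\ge1+\omega(t-s),\qquad\pi_x(s)\ge1+t-s-N.\tag{9}$$
The first bound holds because $\omega$ is increasing and $1$-Lipschitz. The second holds because $\omega(u)\ge u-N$ for $u\le N$. In particular, $\pi_x(s)\ge(1+t-s)^\beta$ for $s\le t$.

**Schedules.** A *schedule* ending at $t$ is a sequence $s_1<\dots<s_{J+1}=t$ with $J\ge0$. Its *links* $[s_i,s_{i+1}]$ have lengths $\tau_i$ and prices $\pi_i=\pi_x(s_i)$. For admissible $(x,t)$ and an index $o\in\{1,\dots,N\}$, let
$$W_o(x,t)=\sup_{\text{schedules}}\Big\{\omega(s_1-o)+\sum_{i=1}^Jw_i\Big\},\qquad w_i=\kappa\,\tau_i^q\,\pi_i^{-r}.$$

By (9), $w_i\le\kappa\tau_i(1+t-s_i)^{\beta-1}$. Comparison with an integral gives $\sum_iw_i\le\frac\delta2\sigma(t-s_1)$. Since $\sigma$ is subadditive on $[0,\infty)$, it follows that
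$$W_o(x,t)\le-\tfrac\delta2\sigma(o-t)\quad(t\le o),\qquad W_o(x,t)\le2\sigma(t-o)\quad(t\ge o).\tag{10}$$

The supremum is attained, and $W_o$ is continuous on admissible pairs. Indeed, the same estimate shows that the value of a schedule tends to $-\infty$ as $s_1\to-\infty$, locally uniformly. Also, two consecutive links of lengths $\tau,\tau'$ with $\tau+\tau'\le c$ can be merged without loss. Their prices differ by a factor of at most $1+\tau$, and, because $q>1$,
$$(\tau+\tau')^q-\tau^q-\tau'^q\ge c'\,\frac{\tau\,\tau'^q}{\tau+\tau'}\ge\big((1+\tau)^r-1\big)\tau'^q$$
for some $c'>0$ and small enough $c$. So locally we maximize a continuous function of boundedly many lengths, each in a compact interval.

**The function.** Let $P_t$ be the set of $x$ such that $(x,t)$ is admissible and $x_o\ge W_o(x,t)$ for every $o$. If $x\in P_t$, $x'\ge x$ and $t'\le t$, then $x'\in P_{t'}$. Define
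$$S(x)=\max\{t\le N:\ (x_j-\gamma(t-j))_{j=1}^N\in P_t\}.$$
By (10) and continuity, the maximum exists. By the monotonicity just noted, $S$ is nondecreasing in each coordinate and $1/\gamma$-Lipschitz for $\|\cdot\|_\infty$.

For $t=S(x)$, we write $\hat x_j=x_j-\gamma(t-j)$ and $\ell(x)=\pi_{\hat x}(t)$. The function $\ell$ is continuous and at least $1$.

### B.4 Optimal schedules give supporting hyperplanes

Fix $x$ with $t=S(x)<N$. By continuity, some index $o$ satisfies $\hat x_o=W_o(\hat x,t)$. Take an optimal schedule for it, and let $j_i$ attain the minimum in $\pi_i=\pi_{\hat x}(s_i)$. Define the speeds and a normal vector by
$$v_0=\omega'(s_1-o),\qquad v_i=\frac{qw_i}{\tau_i},\qquad\eta_i=\frac{rw_i}{\pi_i},\qquad\mu=e_o+\sum_{i=1}^J\eta_ie_{j_i}.$$
Let $v=v_J$ and $\ell=\ell(x)$. Let $\tau=\tau_J$ if $J\ge1$, and $\tau=1+|t-o|$ if $J=0$.

**Lemma 11.** The following hold.

a) $v_0\le v_1\le\dots\le v_J\le1$.

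b) $v\ge c\kappa/\sqrt\ell$ and $\tau\ge c\ell$.

c) $1\le\|\mu\|_1\le C$.

**Proof.** a) Move $s_i$ to the right by a small $h$. The preceding term gains $v_{i-1}h+o(h)$. Link $i$ loses at most $v_ih$, because its price does not increase. Optimality gives $v_{i-1}\le v_i$. Finally, $v_0\le1$, and $v_i\le q\kappa\le1$ for $i\ge1$.

b) Truncate the schedule at $t-\ell$. By a) and (7), this loses at most $2v\ell$. Now append the link $[t-\ell,t]$. Its price is at most $2\ell$, so it gains at least $\kappa2^{-r}\sqrt\ell$. Optimality gives $v\ge\kappa2^{-r-1}/\sqrt\ell$.

If $J\ge1$, then also $v\le q\kappa\tau^{q-1}\ell^{-r}$. Hence $(\tau/\ell)^{q-1}\ge2^{-r-1}/q$, which gives $\tau\ge c\ell$. If $J=0$, then $\ell\le1+\omega(t-o)+(o-t)_+\le\tau$.

c) Let $u_i=1+t-s_i$. We have $\eta_i\le r\kappa\tau_iu_i^{q-1}\pi_i^{-r-1}$. By (9), $\pi_i\ge u_i^\beta$, and $\pi_i\ge u_i/2$ when $u_i\ge2N$. Therefore
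$$\sum_i\eta_i\le C\kappa\int_1^\infty\min\{u^{-1},\sqrt N\,u^{-3/2}\}\,du\le C\kappa\log N\le C.\qquad∎$$

Define $G(x)=\mu/(v+\gamma\|\mu\|_1)$. At points with $S(x)=N$, set $G(x)=0$.

**Lemma 12.** Condition (5) holds with $\bar\tau=c\ell\le\ell$ and $\Lambda=C\delta^{-2}$.

**Proof.** If $S(x)=N$, then $S(x')\le S(x)$ for all $x'$, and (5) is immediate. Suppose $S(x)<N$. The bound on $\|G(x)\|$ follows from Lemma 11.

Define a continuous function $\Phi$ by $\Phi(u)=\omega(u-o)$ for $u\le s_1$, and
$$\Phi(u)=\Phi(s_i)+\frac{v_i\tau_i}\beta\Big(\frac{u-s_i}{\tau_i}\Big)^\beta\qquad\text{for }u\in[s_i,s_{i+1}].$$
Extend its last piece beyond $t$ by the same formula. Since $v_i\tau_i/\beta=(1+r)w_i$, we have $\Phi(t)=\hat x_o+\sum_i\eta_i\pi_i$.

Now take any $x'$. Put $t'=S(x')$ and $\xi=t'-t$, and let $\pi_i'=1+\hat x'_{j_i}+(j_i-s_i)_+\ge\pi_{\hat x'}(s_i)$. Then
$$\langle\mu,\hat x'-\hat x\rangle=\hat x'_o+\sum_i\eta_i\pi_i'-\Phi(t).$$

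Truncate the schedule, or extend its last piece, so that it ends at $t'$. Let $\tau_i'$ be the new lengths of the surviving links. Since $\hat x'\in P_{t'}$, the coordinate $\hat x'_o$ is at least the value of this schedule at $\hat x'$. For each surviving link, the weighted AM–GM inequality gives
$$\kappa\tau_i'^q\pi_i'^{-r}+\eta_i\pi_i'=w_i\Big[\Big(\frac{\tau_i'}{\tau_i}\Big)^q\Big(\frac{\pi_i'}{\pi_i}\Big)^{-r}+r\frac{\pi_i'}{\pi_i}\Big]\ge(1+r)w_i\Big(\frac{\tau_i'}{\tau_i}\Big)^\beta.$$
Summing, we obtain
$$\langle\mu,\hat x'-\hat x\rangle\ge\Phi(t')-\Phi(t)+\sum_{i\le J:\ s_i\ge t'}\eta_i\pi_i'.\tag{11}$$

*A local bound.* If $\xi>-\tau$, the last sum is empty. Moreover $\Phi(t')-\Phi(t)\ge v\tau\sigma(\xi/\tau)/\beta$, with equality if $J\ge1$ and by (8) if $J=0$. By (6), the right-hand side of (11) is at least $v\xi(1+\xi/\tau)^{-1/2}$ for $\xi\ge0$. For $-\tau<\xi\le0$, it is at least $v\xi(1+|\xi|/\tau)$.

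*A global bound.* Let $\xi=-h<0$. Over any final segment of link $i$, the average slope of $\Phi$ is at most $v_i/\beta$, because $1-\theta^\beta\le1-\theta$. Together with (7) and Lemma 11 a), this gives
$$\Phi(t)-\Phi(t')\le\frac{1+\delta}\beta\,vh.$$
For $s_i\ge t'$, (9) gives $\pi_i'\ge-\delta h^\beta$ and $\eta_i\le v\tau_i(t-s_i)^{-\beta}$. The last sum in (11) is therefore at least
$$-\delta h^\beta v\int_0^hu^{-\beta}\,du=-\frac{\delta vh}{1-\beta}.$$
So the right-hand side of (11) is at least $p_1v\xi$. For $h\ge\tau$ this implies the local bound as well, since $p_1\le2$.

*Conclusion.* We have $\langle\mu,x'-x\rangle=\langle\mu,\hat x'-\hat x\rangle+\gamma\|\mu\|_1\xi$. Dividing by $v+\gamma\|\mu\|_1$ replaces each coefficient of $v\xi$ found above by a weighted average of that coefficient and $1$. The weight of $1$ is at least $\gamma/2$, because $v\le1\le\|\mu\|_1$. Hence
$$\langle G(x),x'-x\rangle\ge\Psi_\tau(\xi)\ge\Psi_{c\ell}(\xi).\qquad∎$$

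### B.5 The chain property and the final bound

Let $M$ be the envelope of $S$ from Lemma 10, with $\lambda=c\delta^3$ chosen so that $\lambda\Lambda\le\delta/2$. Since $p_1+\delta\le p$, the function $-M$ is tilted-convex with constants $\gamma/4$ and $\gamma_p$. Its gradient is $C\log^3N$-Lipschitz.

**Lemma 13.** With $a=\delta/4$, the function $M$ is a chain. Moreover, $M<k+2$ on $Z_k$ for $0\le k\le N-3$.

**Proof.** Let $x\in Z_k$, $g=\nabla M(x)$ and $y=x+\lambda g$. Since $G\ge0$, we have $g\ge0$, and so $y_j>-a$ for $j>k$.

First we show that $S(y)<k+2$, which implies $M(x)<k+2$. Suppose not. Admissibility gives
$$\tfrac12<\omega(1)\le\hat y_{k+1}\le a+\lambda\|g\|.$$
Also $\ell(y)\le1+\hat y_{k+1}\le2+\lambda\|g\|$, so (5) gives $(\lambda\|g\|)^2\le\lambda(2+\lambda\|g\|)$. Thus $\lambda\|g\|=O(\sqrt\lambda)$, a contradiction for large $N$.

Next consider the schedule that defines $G(y')$, for $y'$ close to $y$. Write $t=S(y')<k+2$ and $\ell=\ell(y')$. For $j\ge k+3$, (10) gives $\hat y_j'>-a>W_j(\hat y',t)$. Hence $o\le k+2$.

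A link with $j_i=k+3$ has $\pi_i\ge\max\{\ell,t-s_i\}\ge\tau_i$, so $\eta_i\le r\kappa\tau_i\pi_i^{-3/2}$. By Lemma 11 b),
$$\mu_{k+3}\le r\kappa\int_0^\infty\max\{\ell,u\}^{-3/2}\,du=\frac{3r\kappa}{\sqrt\ell}\le Cv.$$
So $G(y')_{k+3}\le C$ near $y$. Lemma 10 gives $g_{k+3}\le C$, and thus $y_{k+3}\le a+C\lambda<1/2$.

For $y'$ close to $y$, $j\ge k+4$ and $s\le t$, we now have $\hat y'_j+j-s>\hat y'_{k+3}+k+3-s$. No such $j$ can attain a price. Therefore $G(y')_j=0$ near $y$, and $g_j=0$. Since $Z_k$ is convex, $M$ does not depend on these coordinates there. ∎

**Proof of Theorem 6.** If $\gamma_p=1$ or $\gamma_n>1/4$, the claim follows from the lower bound for randomized smooth convex minimization [NY83, DG20], whose order is $\sqrt Q$.

Otherwise take $\gamma=\max\{4\gamma_n,1/N\}$. By (10), both $S$ and $M$ attain their maximum $N$ at $(2N^\beta+\gamma N)\mathbf 1$. By Lemma 13, the gap on $Z_{N/2}$ is at least $N/4$. Lemma 9 gives $\mathcal N\ge N/6$ as soon as
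$$Q>C\log^3N\,\big(N^{\gamma_p}+\gamma_nN\big)^2.$$
For large $Q$, this holds for an even $N$ of order
$$\min\Big\{(Q/\log^3Q)^{1/(2\gamma_p)},\ (Q/\log^3Q)^{1/2}/\gamma_n\Big\}.\qquad∎$$

## C The threshold. Proof of Theorem 7

Here $p>2$. We build a concave chain $S$ that becomes smoother as $|S|$ grows, and compose it with a function that grows faster than a quadratic. Constants depend only on $p$.

**A concave chain.** Let $\lambda(t)=1/2$ for $|t|\le2N$, and $\lambda(t)=\frac12+\frac{(|t|-2N)^2}{2|t|}$ otherwise. This function is convex, with $|\lambda'|\le1/2$. For $|t|>2N$ we have $\lambda''\le1/|t|$ and $\lambda\le|t|/2$. For $|t|\ge4N$ we have $\lambda\ge|t|/8$.

With $\mu$ ranging over the probability simplex, define
$$H(x,t)=\min_\mu\Big\{\sum_j\mu_j(x_j+j)-\lambda(t)\big(1-\tfrac12\|\mu\|^2\big)\Big\}-t.$$
The minimizer is unique. The function $H$ is $C^1$ and jointly concave, with $\partial_tH\in[-3/2,-1/2]$. So the equation $H(x,S(x))=0$ defines a concave function $S$, with
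$$\nabla S=\frac\mu{1+\lambda'(S)(1-\|\mu\|^2/2)},\qquad\|\nabla S\|\le2.$$

Adding the optimality conditions for the minimizers $\mu,\mu'$ at $x,x'$ gives
$$\lambda(S(x))\|\mu-\mu'\|\le\|x-x'\|+|\lambda(S(x))-\lambda(S(x'))|\le2\|x-x'\|.$$
Hence the local Lipschitz constant of $\nabla S$ is $O(1)$ everywhere, and $O(1/|S|)$ where $|S|\ge4N$.

Take $a=1/4$ and $x\in Z_k$. Choosing $\mu=e_{k+1}$ shows that $S(x)<k+2$. Every $j$ in the support of the optimal $\mu$ minimizes $x_j+j+\lambda\mu_j$. Since $H=0$, this minimum equals $S+\lambda(1+\|\mu\|^2/2)$.

If $|S|\le2N$, then $\lambda=1/2$, and comparison with the index $k+1$ gives $j\le k+1$. If $S<-2N$, the minimum is negative, which gives $j\le k$. So $S$ is a chain.

**The composition.** Let $s=1+p/2\in(2,p)$. Define $A>0$ by $s(1+1/A)=p$, and let
$$B=(4N)^{(s-1)/(s-2)}=(4N)^{1/(1-2\gamma_p)}.$$
Set $M=\phi\circ S$, where
$$\phi'(u)=\min\big\{\max\{u,4N,-Au\}^{s-1},\ B^{s-1},\ B^{s-2}(2B-u)_+\big\}.$$

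Then $M$ is a chain. Its gradient is $O(B^{s-2})$-Lipschitz, by the bounds on $\nabla S$ and the following three estimates:

- $|\phi''|=O(B^{s-2})$ almost everywhere;
- $\phi'(u)=O(B^{s-2})$ for $|u|\le4N$;
- $\phi'(u)/|u|=O(B^{s-2})$ for $|u|\ge4N$.

**Tilted convexity.** Let $t=S(x)$ and $t'=S(x')$. Concavity of $S$ gives $\langle\nabla M(x),x'-x\rangle\ge\phi'(t)(t'-t)$. If $t'\ge t$, then (4) holds with $\gamma_n=1/B$, because $\phi'(u)\le B\phi'(t)$ for all $u\ge t$.

If $t'<t$, we need the average of $\phi'$ over $[t',t]$ to be at least $\phi'(t)/p$. For $t\le4N$ this is clear, as $\phi'$ is nonincreasing on $(-\infty,4N]$. For $t>4N$, we have $\phi'(u)\ge\phi'(t)(u/t)^{s-1}$ on $[0,t]$, and $\phi'(u)\ge\phi'(t)$ for $u\le-t/A$. The average is thus at least $\phi'(t)/(s(1+1/A))=\phi'(t)/p$.

**The bound.** Since $S(3B\mathbf 1)\ge2B$, the point $3B\mathbf 1$ maximizes $M$. The gap on $Z_{N/2}$ is at least $\phi(2B)-\phi(B)=B^s/2$. In the notation of Lemma 9,
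$$L_0R^2/\Delta=O(B^{s-2}\cdot NB^2/B^s)=O(N).$$
We can therefore take an even $N=\Omega(Q)$ with $4N\le Q$. Then $1/B\ge Q^{-1/(1-2\gamma_p)}\ge\gamma_n$, and Lemma 9 gives $\mathcal N\ge N/6=\Omega(Q)$. ∎
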